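# A Short Convergence Proof for a Minimum-norm Subgradient Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thong, Anh, Dung and Linh proved that an inertial subgradient extragradient method with adaptive step sizes converges strongly to the minimum-norm solution of a solvable variational inequality in a Hilbert space. The operator is assumed to be Lipschitz continuous and pseudomonotone on the whole space, with weakly sequentially lower semicontinuous norm. We give a short, self-contained proof under the same assumptions. It rests on a single recursion whose error term contains a quadratic penalty function for the minimum-norm problem. It needs no preliminary bound on the iterates, no asymptotic regularity argument and no subsequence lemma of Maingé or Saejung–Yotkaew type.

**Keywords** Subgradient extragradient method · Pseudomonotone operator · Minimum-norm solution · Halpern iteration · Strong convergence

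**Mathematics Subject Classification** 47J20 · 47J25 · 65K15

## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $F:H\to H$ be $L$-Lipschitz continuous. The variational inequality $VI(C,F)$ asks for a point $p\in C$ with

$$\langle Fp,x-p\rangle\ge 0\quad\forall x\in C. \tag{1}$$

Its solutions form the set $Sol(C,F)$, which we suppose to be nonempty.

The extragradient method of Korpelevich (1976) approaches (1) by projecting twice onto $C$ in every step. Censor et al. (2011) showed that the second projection can be taken onto a half-space instead:

$$\begin{cases} q_n=P_C(x_n-\tau Fx_n),\\ T_n=\{x\in H:\langle x_n-\tau Fx_n-q_n,x-q_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(x_n-\tau Fq_n).\end{cases}$$

For monotone $F$ and $0<\tau<1/L$, this scheme converges weakly. Kraikaew and Saejung (2014) made it strongly convergent by adding the anchoring step of Halpern (1967). Step sizes that do not use $L$ were studied by Liu and Yang (2020) and Yang (2021).

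Thong et al. (2023) combined such step sizes with inertia and an anchor at the origin, obtaining Algorithm 3.1 below. Their main result, Theorem 3.1, gives strong convergence to $z=P_{Sol(C,F)}(0)$ when $F$ is pseudomonotone on $H$ and $\|F(\cdot)\|$ is weakly sequentially lower semicontinuous. Their proof has five stages:

(a) a descent estimate for one extragradient step;

(b) an induction showing that the iterates are bounded;

(c) two recursions for $\|x_n-z\|^2$, whose remainders are controlled through (b);

(d) an appeal to a lemma of Saejung and Yotkaew (2012), with a proof that $x_{n+1}-x_n\to0$ along the subsequences it singles out;

(e) the identification of weak cluster points, through auxiliary sequences of tolerances and indices.

Several substitutes for the lemma in (d) are known; see Maingé (2008), He and Yang (2013) and, recently, Barros et al. (2026, Lemma 3.1). The approach closest to ours divides the squared residual by the anchoring parameter and moves it into the error term of the elementary lemma of Xu (2002). We recall this device from work on split feasibility problems, such as Yao et al. (2015), and have not traced its first use. In the versions known to us, one still proves boundedness first and then estimates a linear term of the form $\langle -z,x_n-z\rangle$.

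Here stages (b), (c) and (d) are all replaced by one inequality. In the notation of Algorithm 3.1, it reads

$$\|x_{n+1}-z\|^2\le(1-\gamma_n)\|x_n-z\|^2+\gamma_n\Big[\|z-w_n\|^2-\|u_n-w_n\|^2-\frac{c}{\gamma_n}\|u_n-q_n\|^2\Big]$$

for large $n$, where $c>0$ and the sequence $w_n\to0$ absorbs the inertia. The simplification comes from keeping the negative square $-\|u_n-w_n\|^2$ rather than passing to the linear term. If the bracket stays above a positive number along a subsequence, then along it $u_n$ is automatically bounded, has vanishing residual and is asymptotically shorter than $z$. A weak cluster point would then be a solution of smaller norm than $z$. This is the familiar reasoning behind quadratic penalty methods, with penalty parameter $c/\gamma_n$.

The other ingredients are known, and we include short proofs of all of them. The estimate (a) goes back to Censor et al. (2011), and the step-size lemma to Liu and Yang (2020). For (e) we perturb the test point as in Vuong (2018, 2020) and Boţ et al. (2020), with an explicit perturbation that makes the auxiliary tolerances and indices unnecessary. The linear rate in Theorem 4.2 of Thong et al. (2023) concerns a different algorithm and is not considered here.

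Section 2 fixes the terminology and proves Minty's lemma. Section 3 states the algorithm and proves the convergence theorem.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and use the following textbook facts. Bounded sequences have weakly convergent subsequences, and weakly convergent sequences are bounded. Closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. The projection onto a nonempty closed convex set $K$ satisfies

$$\langle v-P_Kv,\;x-P_Kv\rangle\le0\quad\forall v\in H,\ x\in K. \tag{2}$$

Finally, for $a,b\in H$ and $\gamma\in[0,1]$,

$$\|(1-\gamma)a+\gamma b\|^2=(1-\gamma)\|a\|^2+\gamma\|b\|^2-\gamma(1-\gamma)\|a-b\|^2. \tag{3}$$

**Definition 2.1** An operator $F:H\to H$

- is *pseudomonotone on $H$* if, for all $x,y\in H$, the inequality $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$;
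- has the *$*$-property on $C$* if $\|Fp\|\le\liminf_{n\to\infty}\|Fv_n\|$ whenever $v_n\in C$ and $v_n\rightharpoonup p$.

**Lemma 2.1** (Minty's lemma; see Cottle and Yao (1992)) *Let $F$ be continuous and pseudomonotone on $H$, and let $C$ be nonempty, closed and convex. A point $p\in C$ belongs to $Sol(C,F)$ exactly when*

$$\langle Fx,x-p\rangle\ge0\quad\forall x\in C. \tag{4}$$

*In particular, $Sol(C,F)$ is closed and convex.*

*Proof* Pseudomonotonicity turns (1) into (4). Conversely, apply (4) at $p+t(x-p)\in C$ with $0<t\le1$, divide by $t$ and let $t\to0$ to obtain (1). For each $x$, the inequality in (4) defines a closed convex set of points $p$, which gives the last assertion. ∎

## 3 Main results

The standing assumptions and the algorithm are those of Thong et al. (2023).

**Condition 1** $C$ is a nonempty closed convex subset of $H$.

**Condition 2** $F:H\to H$ is pseudomonotone and $L$-Lipschitz continuous on $H$, for some $L>0$.

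**Condition 3** $Sol(C,F)\neq\emptyset$.

**Algorithm 3.1**

*Initialization.* Take $x_0,x_1\in H$, $\theta>0$, $\tau_1>0$ and $\mu\in(0,1)$. Take sequences $\alpha_n\ge0$, $\epsilon_n>0$ and $\gamma_n\in(0,1)$ with

$$\sum_{n=1}^\infty\alpha_n<\infty,\qquad\gamma_n\to0,\qquad\sum_{n=1}^\infty\gamma_n=\infty,\qquad\frac{\epsilon_n}{\gamma_n}\to0.$$

*Iterative steps.* For $n=1,2,\dots$, do the following.

*Step 1.* Pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$.

*Step 2.* Put

$$u_n=(1-\gamma_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\qquad q_n=P_C(u_n-\tau_nFu_n).$$

*Step 3.* Put

$$T_n=\{x\in H:\langle u_n-\tau_nFu_n-q_n,x-q_n\rangle\le0\},\qquad x_{n+1}=P_{T_n}(u_n-\tau_nFq_n).$$

With $D_n=\|u_n-q_n\|^2+\|x_{n+1}-q_n\|^2$ and $E_n=2\langle Fu_n-Fq_n,x_{n+1}-q_n\rangle$, the next step size is

$$\tau_{n+1}=\begin{cases}\min\{\mu D_n/E_n,\ \tau_n+\alpha_n\}&\text{if }E_n>0,\\ \tau_n+\alpha_n&\text{otherwise.}\end{cases} \tag{5}$$

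**Remark 3.1** By (2), the closed convex set $T_n$ contains $C$. Also, Steps 1 and 2 amount to anchoring at a point that tends to the origin:

$$u_n=(1-\gamma_n)x_n+\gamma_nw_n,\qquad w_n:=\frac{1-\gamma_n}{\gamma_n}\,\theta_n(x_n-x_{n-1}),\qquad\|w_n\|\le\frac{\epsilon_n}{\gamma_n}\to0. \tag{6}$$

Nothing else about the inertial term will be used.

**Lemma 3.2** (Liu and Yang (2020)) *Under Conditions 1 and 2, the step sizes $\tau_n$ are positive and converge to a positive limit, and $E_n\le\mu D_n/\tau_{n+1}$ for all $n$.*

*Proof* Since $E_n\le2L\|u_n-q_n\|\|x_{n+1}-q_n\|\le LD_n$, rule (5) gives

$$\min\{\mu/L,\tau_n\}\le\tau_{n+1}\le\tau_n+\alpha_n.$$

By the left inequality, $\tau_n\ge\min\{\mu/L,\tau_1\}>0$. By the right one, the positive sequence $\tau_n+\sum_{k\ge n}\alpha_k$ is nonincreasing. It therefore converges, and so does $\tau_n$. The bound on $E_n$ follows from (5) if $E_n>0$ and is trivial otherwise. ∎

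**Lemma 3.3** *Suppose that Conditions 1 and 2 hold and that $F$ has the $*$-property on $C$. If $u_n\rightharpoonup p$ and $u_n-q_n\to0$ along some subsequence, then $p\in Sol(C,F)$.*

*Proof* All limits are taken along the subsequence. Since $q_n\rightharpoonup p$, these $q_n$ are bounded and $p\in C$. If $Fp=0$, then (1) holds. Otherwise the $*$-property gives $\liminf\|Fq_n\|>0$.

Fix $x\in C$. By (2), $\tau_n\langle Fu_n,q_n-x\rangle\le\langle u_n-q_n,q_n-x\rangle$. Lipschitz continuity and Lemma 3.2 then give

$$\langle Fq_n,q_n-x\rangle\le\delta_n:=\Big(L+\frac1{\tau_n}\Big)\|u_n-q_n\|\,\|q_n-x\|\to0.$$

Hence the points $y_n:=x+\delta_nFq_n/\|Fq_n\|^2$, defined for large $n$, satisfy $y_n\to x$ and $\langle Fq_n,y_n-q_n\rangle\ge0$. By pseudomonotonicity on $H$,

$$\langle Fy_n,y_n-q_n\rangle\ge0.$$

Here $Fy_n\to Fx$ and $y_n-q_n\rightharpoonup x-p$, so $\langle Fx,x-p\rangle\ge0$. As $x\in C$ was arbitrary, Lemma 2.1 applies. ∎

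**Theorem 3.1** (Thong et al. (2023)) *Suppose that Conditions 1–3 hold and that $F$ has the $*$-property on $C$. Then the iterates $x_n$ of Algorithm 3.1 converge strongly to the minimum-norm solution $z=P_{Sol(C,F)}(0)$.*

*Proof* The point $z$ is well defined by Condition 3 and Lemma 2.1. Put $c=(1-\mu)/2$.

**Claim 1.** *For all large $n$,*

$$\|x_{n+1}-z\|^2\le\|u_n-z\|^2-c\|u_n-q_n\|^2.$$

We have the three inequalities

$$\begin{aligned}
\langle u_n-\tau_nFq_n-x_{n+1},\,z-x_{n+1}\rangle&\le0&&\text{by (2), since }z\in C\subset T_n,\\
\langle u_n-\tau_nFu_n-q_n,\,x_{n+1}-q_n\rangle&\le0&&\text{since }x_{n+1}\in T_n,\\
\tau_n\langle Fq_n,\,z-q_n\rangle&\le0&&\text{by (4), since }q_n\in C.
\end{aligned}$$

Adding them and doubling gives

$$2\langle u_n-x_{n+1},z-x_{n+1}\rangle+2\langle u_n-q_n,x_{n+1}-q_n\rangle\le\tau_nE_n.$$

By the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, the left side equals $\|x_{n+1}-z\|^2-\|u_n-z\|^2+D_n$. Lemma 3.2 now yields

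$$\|x_{n+1}-z\|^2\le\|u_n-z\|^2-\Big(1-\mu\frac{\tau_n}{\tau_{n+1}}\Big)D_n.$$

The factor in parentheses tends to $2c$, and $D_n\ge\|u_n-q_n\|^2$. This proves the claim.

**Claim 2.** *For all large $n$,*

$$\|x_{n+1}-z\|^2\le(1-\gamma_n)\|x_n-z\|^2+\gamma_nb_n, \tag{7}$$

*where*

$$b_n:=\|z-w_n\|^2-\|u_n-w_n\|^2-\frac{c}{\gamma_n}\|u_n-q_n\|^2.$$

By (6) and (3),

$$\|u_n-z\|^2=(1-\gamma_n)\|x_n-z\|^2+\gamma_n\|z-w_n\|^2-\gamma_n(1-\gamma_n)\|x_n-w_n\|^2.$$

Since $u_n-w_n=(1-\gamma_n)(x_n-w_n)$, we have $(1-\gamma_n)\|x_n-w_n\|^2\ge\|u_n-w_n\|^2$. Inserting both relations into Claim 1 gives (7).

**Claim 3.** *For every $\eta>0$, we have $b_n\le\eta$ for all large $n$.*

Otherwise, along a subsequence,

$$\|u_n-w_n\|^2+\frac{c}{\gamma_n}\|u_n-q_n\|^2\le\|z-w_n\|^2-\eta. \tag{8}$$

The right side tends to $\|z\|^2-\eta$. Since $w_n\to0$ and $\gamma_n\to0$, it follows that $u_n$ is bounded and $u_n-q_n\to0$ along this subsequence. Pass to a further subsequence with $u_n\rightharpoonup p$. Then $p\in Sol(C,F)$ by Lemma 3.3. But $u_n-w_n\rightharpoonup p$, so (8) gives $\|p\|^2\le\|z\|^2-\eta$. This contradicts the minimality of $\|z\|$.

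**Conclusion.** Fix $\eta>0$. By Claims 2 and 3, there is $N$ such that, for all $n\ge N$,

$$\|x_{n+1}-z\|^2-\eta\le(1-\gamma_n)\big(\|x_n-z\|^2-\eta\big)\le\dots\le\big(\|x_N-z\|^2-\eta\big)\prod_{k=N}^n(1-\gamma_k).$$

The product tends to $0$ because $\sum\gamma_k=\infty$. Thus $\limsup_{n\to\infty}\|x_n-z\|^2\le\eta$ for every $\eta>0$, that is, $x_n\to z$. ∎

**Remark 3.2** The $*$-property was used only once, in Lemma 3.3, to deduce $\liminf\|Fq_n\|>0$ from $Fp\ne0$. Under Conditions 1–3, the same proof therefore works with the weaker assumption

$$v_n\in C,\quad v_n\rightharpoonup p,\quad Fv_n\to0\quad\Longrightarrow\quad Fp=0. \tag{9}$$

Every continuous operator that is monotone on $H$ satisfies (9). Indeed, for each $x\in H$, monotonicity gives $\langle Fx,x-v_n\rangle\ge\langle Fv_n,x-v_n\rangle\to0$, so $\langle Fx,x-p\rangle\ge0$. Lemma 2.1 with $H$ in place of $C$ then gives $Fp=0$. The argument above thus also covers the monotone case mentioned in Remark 3.2 of Thong et al. (2023).
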